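\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global linear convergence of inexact alternating projections in general position, with application to matrix completion}
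\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellavia, Rebegoldi and Silei proved that, under the Kurdyka--\L{}ojasiewicz (KL) property, their inexact regularized alternating projection method either diverges to infinity or converges to a stationary point, possibly at a sublinear rate. We first show that one of their two inexactness conditions can be deleted and that both projections may be inexact. We then remove the KL assumption, the divergent alternative and the sublinear rates for almost every relative position of the sets. If the sets are finite unions of closed semialgebraic, closed convex or compact prox-regular sets, then, after almost every isometry of one of them, the method converges linearly from every starting point. The rate and a logarithmic iteration bound do not depend on that point. For arbitrary closed sets in general position, every bounded run whose gap does not vanish converges linearly, and an example shows that the restriction on the gap is needed. For matrix completion, with any sampling pattern and almost every low-rank matrix, every run whose residual falls below a fixed threshold is bounded and converges linearly to an exact completion.
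\end{abstract}

\section{Introduction}

We study inexact projection methods for the feasibility problem
\begin{equation}\label{eq:problem}
\text{find } x\in A\cap B,
\end{equation}
where $A,B\subseteq\R^n$, $n\ge2$, are nonempty and closed. The sets may be nonconvex, unbounded or disjoint. The regularized alternating projection method (RAPM) of \cite{ABRS} performs proximal steps, one block at a time, on the function
\begin{equation}\label{eq:L}
L(x,y)=\tfrac12\|x-y\|^2+\iota_A(x)+\iota_B(y).
\end{equation}
Bellavia, Rebegoldi and Silei \cite{BRS} introduced a variant, iRAPM, in which the projection onto $B$ is approximated subject to two conditions. One concerns the value of the proximal subproblem, and the other concerns the distance from an exact projection. Their main theorem assumes the Kurdyka--\L{}ojasiewicz (KL) property and concludes that the iterates either tend to infinity or converge to a stationary point. The rate depends on a KL exponent, which is usually unknown.

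\subsection{Contribution of the paper}

We strengthen this theorem in two steps. First, we prove its conclusion and its rates without the distance condition, which was regarded in \cite{BRS} as needed for nonconvex sets. We also weaken the value condition, allow both projections to be inexact, and show that the limit is a fixed point of exact RAPM (Theorem~\ref{thm:KL}).

The second step is our main result, Theorem~\ref{thm:main}. Fix closed sets $A_0$ and $B$, and let $A=gA_0$ for an isometry $g$ of $\R^n$. For almost every $g$, the following statements hold simultaneously for all parameters, starting points and admissible projection errors.
\begin{itemize}
\item With no assumption on the sets, every bounded run with $\|x^k-y^k\|\not\to0$ converges linearly.
\item Under a dimension condition on the normal bundles, every bounded run converges linearly. The condition holds for prox-regular sets and for semialgebraic sets.
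\item Under an additional condition at infinity, \emph{every run converges linearly}. Its length is at most $K\|x^0-y^0\|$, and at most $K(1+\log(1/\varepsilon))$ iterations decrease $L$ by more than $\varepsilon L(x^0,y^0)$, where $K$ does not depend on the run. Both conditions hold for all semialgebraic sets and all convex sets.
\end{itemize}
None of these statements assumes the KL property. Examples show that translations cannot replace isometries, that the dimension condition is sharp, and that without it bounded runs may fail to converge for an open set of positions.

For affine rank minimization we obtain global linear convergence for almost all measurements and data. The measurements in matrix completion are not generic, so we prove a separate result for them (Theorem~\ref{thm:MC}).

\subsection{Related works}

Relative value conditions have long been used for convex subproblems \cite{BMR,BPR}, where strong convexity gives a bound on the distance from the exact solution. We use instead the principle that a small model decrease places the iterate near an almost stationary point; see Drusvyatskiy, Ioffe and Lewis \cite{DIL21}. The summation argument based on the KL inequality is that of \cite{ABRS}, and the passage from error bounds to linear rates follows Luo and Tseng \cite{LT}.

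The result closest to Theorem~\ref{thm:main} is in \cite{DIL15}. There, two semialgebraic sets are shown to be transversal at all common points after almost every translation, so that exact alternating projections converge linearly when started near such a point. This does not cover distant starting points, infeasible limits or divergence. The analyses of \cite{AC,NR,ZC} are also local, and \cite{Noll} treats bounded sequences with a positive gap under regularity assumptions. Recent papers derive rates from a given KL exponent \cite{BMMS} or compute exponents for structured functions \cite{JO}. Generic nondegeneracy under linear perturbations of a semialgebraic objective is proved in \cite{DIL16}, but such perturbations do not preserve the form \eqref{eq:L}. A local linear rate for matrix completion is given in \cite{VCR}.

Our geometric tools are classical. Moving one of two objects by a transitive group is the method of Federer's kinematic formula \cite{Federer} and of Kleiman's theorem \cite{Kleiman}. For sets of positive reach, generic transversality at common points is already in \cite{Federer}. Common normals of algebraic varieties in general position are studied in \cite{Eklund}, the rectifiability of the proximal normal bundle of a closed set in \cite{HLW}, and normal cones at infinity in \cite{KNP}. The proof of Theorem~\ref{thm:MC} adapts the idea of the Sard theorem for asymptotic critical values \cite{KOS}.

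\subsection{Outline}

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:method} presents the method and its analysis under the KL property. The main result is proved in Section~\ref{sec:generic} and applied to rank constraints in Section~\ref{sec:rank}. Section~\ref{sec:examples} contains the examples. Three auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic definitions}

We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a closed set $S$, we denote by $\iota_S$ its indicator function and by $\proj_S$ the set-valued projection. The symbol $\partial$ is the limiting subdifferential, and $N_S=\partial\iota_S$ is the limiting normal cone, whose graph is closed. On $A\times B$ we have
\begin{equation}\label{eq:subdiff}
\partial L(z)=(x-y+N_A(x))\times(y-x+N_B(y)),
\end{equation}
and we set $\|\partial L(z)\|_-=\dist(0,\partial L(z))$. A point is stationary if this quantity vanishes. The function $L$ has the \emph{KL property} at $z^*$ if there are $\upsilon>0$ and a continuous concave $\phi:[0,\upsilon)\to[0,\infty)$, with $\phi(0)=0$, of class $C^1$ with $\phi'>0$ on $(0,\upsilon)$, such that
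\begin{equation}\label{eq:KL}
\phi'(L(z)-L(z^*))\,\|\partial L(z)\|_-\ge1
\end{equation}
for all $z$ near $z^*$ with $0<L(z)-L(z^*)<\upsilon$. A sequence converges \emph{linearly} to $z^*$ if $\|z^k-z^*\|=O(\rho^k)$ for some $\rho\in(0,1)$.

For $\beta>0$ and $x\in S$, let
\[
N_S^\beta(x)=\{v: x\in\proj_S(x+\beta v)\}
=\Big\{v:\ \ip{v}{x'-x}\le\tfrac1{2\beta}\|x'-x\|^2\ \ \forall x'\in S\Big\}.
\]
This subset of $N_S(x)$ contains $0$, grows as $\beta$ decreases, and has a closed graph as a function of $x$. The set $S$ is \emph{prox-regular} if, near each of its points, all unit vectors of $N_S(x)$ lie in $N_S^\beta(x)$ for a common $\beta$ \cite{PRT}. Closed convex sets and closed $C^2$ submanifolds are examples.

We measure stationarity on $A\times B$ by
\[
s_\beta(z)=\dist(y-x,N_A^\beta(x))+\dist(x-y,N_B^\beta(y)),\qquad
Z_\beta=\{z\in A\times B: s_\beta(z)=0\}.
\]
The function $s_\beta$ is lower semicontinuous, and $s_\beta(z)\ge\|\partial L(z)\|_-$ by \eqref{eq:subdiff}. The convexity of $\frac12\|x-y\|^2$ and the definition of $N^\beta_S$ give
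\[
L(z')\ge L(z)-s_\beta(z)\|z'-z\|-\tfrac1{2\beta}\|z'-z\|^2,\qquad z,z'\in A\times B.
\]
Applying this in both directions, we get
\begin{equation}\label{eq:values}
|L(z)-L(z^*)|\le s_\beta(z)\|z-z^*\|+\tfrac1{2\beta}\|z-z^*\|^2,\qquad z\in A\times B,\ z^*\in Z_\beta .
\end{equation}

Finally, $\cG$ is the group of isometries $gx=Rx+t$, with $R\in O(n)$ and $t\in\R^n$. On a group, ``almost every'' refers to Haar measure, whose null sets are the Lebesgue null sets in charts. The $m$-dimensional Hausdorff measure is denoted by $\cH^m$.

\subsection{Inexact regularized alternating projections}

For $\mu>0$, define
\[
Q_\mu(v;u,w)=\tfrac12\|v-w\|^2+\tfrac1{2\mu}\|v-u\|^2-\tfrac12\|u-w\|^2
=\tfrac{1+\mu}{2\mu}\|v-u\|^2-\ip{w-u}{v-u}.
\]
In iRAPM, the parameters $\lambda_k,\mu_k$ stay in a compact subset of $(0,\infty)$, and $x^{k+1}$ minimizes $Q_{\lambda_k}(\cdot;x^k,y^k)$ over $A$. Let $Q=Q_{\mu_k}(\cdot;y^k,x^{k+1})$ and let $\zeta\in(0,1]$ be fixed. The point $y^{k+1}\in B$ must satisfy, for some minimizer $\bar y$ of $Q$ over $B$,
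\begin{align}
Q(y^{k+1})&\le\zeta Q(\bar y),\label{eq:old1}\\
\|y^{k+1}-\bar y\|^2&\le-\tfrac{1-\zeta}{\zeta}\,Q(y^{k+1}).\label{eq:old2}
\end{align}
RAPM is the case $\zeta=1$. When $\lambda_k=\mu_k=\tau$, its set of fixed points is $Z_{\tau/(1+\tau)}$.

\begin{theorem}[{\cite[Theorems 3.6 and 3.7]{BRS}}]\label{thm:old}
Suppose that $F(z,\rho)=L(z)+\frac12\rho^2$ has the KL property on its domain. Then a sequence generated by iRAPM either satisfies $\|z^k\|\to\infty$ or converges to a stationary point of $L$. If $\phi(t)=ct^{1-\theta}$ at the limit, the rate is linear for $\theta\le\frac12$ and is $O(k^{-(1-\theta)/(2\theta-1)})$ for $\frac12<\theta<1$.
\end{theorem}

\subsection{Tools from geometry}

We use the standard properties of semialgebraic sets \cite{BCR}. They are stable under first-order definitions and admit selections, curve selection, and smooth cell decompositions and stratifications. The frontier of a nonempty semialgebraic set has smaller dimension, and its Zariski closure has the same dimension. Semialgebraic functions of one variable have Puiseux expansions, and in a semialgebraic family their numbers of monotonicity intervals are bounded. We also need the following facts.
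\begin{itemize}
\item[(F1)] A closed semialgebraic set $S$ has a finite partition into semialgebraic $C^2$ manifolds such that $N_S(x)$ is orthogonal at $x$ to the manifold containing $x$ \cite[Proposition 4]{BDLS}. Hence, along a semialgebraic curve $x(t)$ in $S$, we have $N_S(x(t))\perp x'(t)$ for all but finitely many $t$.
\item[(F2)] If $A$ and $B$ are semialgebraic, then $L$ has the KL property on $A\times B$ \cite{BDL}.
\item[(F3)] Let $\Psi:\R^D\to\R^D$ be Lipschitz. For almost every $v\in\R^D$, the map $\Psi$ is differentiable with invertible derivative at every point of $\Psi^{-1}(v)$. This follows from Rademacher's theorem and the area formula \cite[Chapter 3]{EG}.
\end{itemize}

\section{A method with a single inexactness condition}\label{sec:method}

\subsection{The proposed method}

Fix $\tau>0$ and set $\alpha=\tau/(1+\tau)$. For a closed set $S$ and $u\in S$, the gain of an exact step with parameter $\tau$ is
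\begin{equation}\label{eq:gain}
\Gamma_S(u,w)=-\min_{v\in S}Q_\tau(v;u,w)=\max_{v\in S}\Big\{\ip{w-u}{v-u}-\tfrac1{2\alpha}\|v-u\|^2\Big\}\ge0 .
\end{equation}
Each step is required to achieve a fixed fraction of this gain.

\begin{algo}[value-based iRAPM]\label{algo}
Choose $z^0\in A\times B$, $\zeta\in(0,1]$, $\tau,\Lambda>0$, and $\lambda_k,\mu_k\in(0,\Lambda]$. For $k=0,1,\dots$
\begin{itemize}
\item[] \textsc{Step 1.} Find $x^{k+1}\in A$ with $Q_{\lambda_k}(x^{k+1};x^k,y^k)\le-\zeta\,\Gamma_A(x^k,y^k)$.
\item[] \textsc{Step 2.} Find $y^{k+1}\in B$ with $Q_{\mu_k}(y^{k+1};y^k,x^{k+1})\le-\zeta\,\Gamma_B(y^k,x^{k+1})$.
\end{itemize}
\end{algo}

We call any infinite sequence $\{z^k\}$ generated in this way a \emph{run}. Since $Q_\mu$ is nonincreasing in $\mu$, exact regularized projections are admissible whenever $\lambda_k,\mu_k\ge\tau$. For the same reason, every iRAPM sequence is a run with $\tau=\inf_k\min\{\lambda_k,\mu_k\}$, even if \eqref{eq:old2} is not imposed.

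\subsection{Convergence analysis}

Set $\Delta_k=L(z^k)-L(z^{k+1})$. The next lemma takes the place of condition \eqref{eq:old2}. The points $\hat z^k$ occur only in the analysis.

\begin{lemma}\label{lem:basic}
There is $C\ge1$, depending only on $\zeta,\tau,\Lambda$, with the following property. Every run satisfies $\Delta_k\ge0$ and $\Delta_k\to0$, and there are points $\hat z^k\in A\times B$ such that
\begin{gather}
\|z^{k+1}-z^k\|+\|\hat z^k-z^k\|+s_{\alpha/2}(\hat z^k)\le C\sqrt{\Delta_k},\label{eq:H1}\\
|L(\hat z^k)-L(z^k)|\le C\Delta_k.\label{eq:H2}
\end{gather}
Moreover, every cluster point of the run belongs to $Z_\alpha$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{theorem}\label{thm:KL}
Let $z^*$ be a cluster point of a run. Suppose that $L$ has the KL property at $z^*$, or only that \eqref{eq:KL} holds with $s_{\alpha/2}(z)$ in place of $\|\partial L(z)\|_-$. Then the run has finite length and converges to $z^*\in Z_\alpha$. If $\phi(t)=ct^{1-\theta}$, the convergence is linear for $\theta\le\frac12$, and $\|z^k-z^*\|=O(k^{-(1-\theta)/(2\theta-1)})$ for $\frac12<\theta<1$.
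\end{theorem}

\begin{proof}
The sequence $e_k=L(z^k)-L(z^*)$ decreases to zero. If some $e_k$ vanishes, the run is eventually constant by \eqref{eq:H1}, so we assume $e_k>0$ for all $k$. Choose $\rho>0$ such that the assumed inequality is valid within distance $2\rho$ of $z^*$. Consider a large index $k$ with $\|z^k-z^*\|\le\rho$.

If $\Delta_k\ge e_k/(2C)$, then
\[
\sqrt{\Delta_k}\le\sqrt{2C}\,\Delta_k/\sqrt{e_k}\le2\sqrt{2C}\,(\sqrt{e_k}-\sqrt{e_{k+1}}).
\]
Otherwise, \eqref{eq:H2} gives $e_k/2<L(\hat z^k)-L(z^*)<3e_k/2$, so the assumed inequality applies at $\hat z^k$. Since $\phi'$ is nonincreasing, \eqref{eq:H1} yields $1\le C\phi'(e_k/2)\sqrt{\Delta_k}$. By concavity,
\[
\sqrt{\Delta_k}\le C\phi'(e_k/2)\Delta_k\le2C\big(\phi(e_k/2)-\phi(e_{k+1}/2)\big).
\]
With $\Phi(t)=C(2\sqrt{2Ct}+2C\phi(t/2))$, we have in both cases
\begin{equation}\label{eq:telescope}
\|z^{k+1}-z^k\|\le\Phi(e_k)-\Phi(e_{k+1}).
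\end{equation}
Choose a large $k_0$ with $\|z^{k_0}-z^*\|+\Phi(e_{k_0})\le\rho$. By induction, $\|z^k-z^*\|\le\rho$ and \eqref{eq:telescope} hold for all $k\ge k_0$. Hence the length is finite, $z^k\to z^*$, and $\|z^k-z^*\|\le\Phi(e_k)$.

If $\phi(t)=ct^{1-\theta}$, the two cases give $\Delta_k\ge c'\min\{e_k,e_k^{2\theta}\}$ for some $c'>0$ and all large $k$. For $\theta\le\frac12$, it follows that $e_k$ decays geometrically. For $\theta>\frac12$, convexity gives
\[
e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}\Delta_k\ge(2\theta-1)c',
\]
so $e_k=O(k^{-1/(2\theta-1)})$. The rates follow from $\|z^k-z^*\|\le\Phi(e_k)$.
\end{proof}

\begin{remark}
Taking $\rho=0$ shows that the KL property of $F$ implies that of $L$ with the same $\phi$. A run without cluster points tends to infinity. Thus Theorem~\ref{thm:KL} contains Theorem~\ref{thm:old}.
\end{remark}

\section{Convergence for sets in general position}\label{sec:generic}

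In this section $A_0$ and $B$ are nonempty closed sets, and $A=gA_0$ with $g\in\cG$. We bound $s_\beta$ from below near infeasible stationary points, near solutions, and at infinity. Each bound comes from comparing the unit normals of the two sets.

\subsection{Normal bundles}

For a closed set $S$ and $\delta>0$, define the closed sets
\[
\cN(S)=\{(x,u)\in S\times\Sp^{n-1}: u\in N_S(x)\},\qquad
\cN^\delta(S)=\{(x,u)\in S\times\Sp^{n-1}: u\in N_S^\delta(x)\}.
\]
Let $\cN_\infty(S)$ be the set of limits of sequences $(x_j/\|x_j\|,u_j)$ with $(x_j,u_j)\in\cN(S)$ and $\|x_j\|\to\infty$. Let $\cW$ be the manifold of orthonormal pairs in $\R^n$, which has dimension $2n-3$. We consider the conditions
\begin{gather}
\cH^{2n-1}\big(\cN(A_0)\times\cN(B)\big)=0,\label{eq:R}\\
\cN_\infty(A_0)\cup\cN_\infty(B)\subseteq\cW,\qquad
\cH^{2n-3}\big(\cN_\infty(A_0)\times\cN_\infty(B)\big)=0.\label{eq:Rinf}
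\end{gather}
The first lemma is a form of the rectifiability result in \cite{Federer,HLW} and needs no assumption on the set. The second gives classes of sets that satisfy the two conditions.

\begin{lemma}\label{lem:rect}
For every closed set $S$ and every $\delta>0$, each compact subset of $\cN^\delta(S)$ is a finite union of Lipschitz images of compact subsets of $\R^{n-1}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rect}.
\end{proof}

\begin{lemma}\label{lem:classes}
Condition \eqref{eq:R} holds if $A_0$ and $B$ are locally finite unions of closed sets, each of which is prox-regular or semialgebraic. Condition \eqref{eq:Rinf} holds if they are finite unions of closed sets, each of which is semialgebraic, convex or compact.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

\subsection{Error bounds}

We use two smooth transitive actions of a group $G$ on a manifold $\cM$ of dimension $m$:
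\begin{itemize}
\item $G=\cG$ acts on $\cM=\R^n\times\Sp^{n-1}$ by $g(x,u)=(Rx+t,Ru)$, with $m=2n-1$;
\item $G=O(n)$ acts on $\cM=\cW$ by $R(p,u)=(Rp,Ru)$, with $m=2n-3$.
\end{itemize}

\begin{lemma}\label{lem:position}
For either action, let $E,F\subseteq\cM$.
\begin{itemize}
\item[(i)] If $\cH^m(E\times F)=0$, then $gE\cap F=\emptyset$ for almost every $g\in G$.
\item[(ii)] Suppose that $E\times F$ is a finite union of Lipschitz images of compact subsets of $\R^m$. Then almost every $g\in G$ has the following property. For each $a^*\in E$ with $ga^*\in F$, there is $\kappa$ such that
\[
\|a-a^*\|\le\kappa\|ga-b\|\qquad\text{for all }(a,b)\in E\times F\text{ near }(a^*,ga^*).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\dim G$. The orbit maps of a smooth transitive action are submersions. Hence so is the map $\pi:G\times\cM\to\cM\times\cM$ given by $\pi(g,a)=(a,ga)$. By the local form of submersions, $G\times\cM$ is covered by the interiors of countably many sets $\chi(W\times I)$. Here $W\subseteq\cM\times\cM$ is compact, $I\subseteq\R^{D-m}$ is a compact cube, and $\chi$ is the restriction of a diffeomorphism with $\pi(\chi(w,\sigma))=w$. Let $\psi$ be the $G$-component of $\chi$. We may assume that it takes values in one chart of $G$, and we regard it as a Lipschitz map into $\R^D$.

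(i) If $gE$ meets $F$, then $g\in\psi(((E\times F)\cap W)\times I)$ for one of these maps. The product of an $\cH^m$-null set and a cube of dimension $D-m$ is $\cH^D$-null, and so is its Lipschitz image.

(ii) Write $E\times F=\bigcup_l\varphi_l(K_l)$, with finitely many compact sets $K_l\subset\R^m$ and Lipschitz maps $\varphi_l$. For each $\chi$ and $l$, the map
\[
\Psi(p,\sigma)=\psi(\varphi_l(p),\sigma),\qquad (p,\sigma)\in\varphi_l^{-1}(W)\times I,
\]
extends to a Lipschitz map of $\R^D$ into itself. We discard those $g$ which, in the corresponding chart, lie in the exceptional set of (F3) for one of these countably many extensions.

Suppose that the property fails for a remaining $g$. Then there are $(a_j,b_j)\to(a^*,ga^*)$ in $E\times F$ with
\begin{equation}\label{eq:contra}
\|a_j-a^*\|>j\|ga_j-b_j\|.
\end{equation}
Choose $\chi$ such that $(g,a^*)$ is interior to $\chi(W\times I)$. For large $j$ we have $(a_j,b_j)\in W$ and $(g,a_j)=\chi((a_j,ga_j),\sigma_j)$, where $\sigma_j\to\sigma^*$. Along a subsequence, $(a_j,b_j)=\varphi_l(p_j)$ for a fixed $l$, and $p_j\to p^*$. Then $\varphi_l(p^*)=(a^*,ga^*)$ and $\Psi(p^*,\sigma^*)=g$, while
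\[
\|\Psi(p_j,\sigma_j)-g\|=\|\psi((a_j,b_j),\sigma_j)-\psi((a_j,ga_j),\sigma_j)\|=O(\|ga_j-b_j\|).
\]
Since $\Psi$ has an invertible derivative at $(p^*,\sigma^*)$, we get $\|p_j-p^*\|=O(\|ga_j-b_j\|)$. As $\varphi_l$ is Lipschitz, this contradicts \eqref{eq:contra}.
\end{proof}

\begin{lemma}\label{lem:EB}
For almost every $g\in\cG$, the following statements hold for $A=gA_0$ and all $\beta>0$. Throughout, $z\in A\times B$.
\begin{itemize}
\item[(i)] For each $z^*\in Z_\beta$ with $x^*\ne y^*$, there is $\kappa$ such that, for $z$ near $z^*$,
\[
\|z-z^*\|\le\kappa s_\beta(z),\qquad |L(z)-L(z^*)|\le\kappa s_\beta(z)^2.
\]
\item[(ii)] Under \eqref{eq:R}, for each $p\in A\cap B$ there is $\kappa$ such that $L(z)\le\kappa s_\beta(z)^2$ for $z$ near $(p,p)$.
\item[(iii)] Under \eqref{eq:Rinf}, there is $\kappa$ such that $L(z)\le\kappa s_\beta(z)^2$ whenever $\|z\|\ge\kappa$.
\end{itemize}
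Item (iii) holds for almost every $R\in O(n)$ and every $t\in\R^n$.
\end{lemma}

\begin{proof}
Let $z$ satisfy $s:=s_\beta(z)<d/2$, where $d=\|x-y\|$. The vectors attaining the two distances in the definition of $s_\beta(z)$ have norm at least $d/2$. Normalizing them, we obtain $u,w$ with
\begin{equation}\label{eq:normals}
(x,u)\in\cN^{\beta d/2}(A),\quad (y,w)\in\cN^{\beta d/2}(B),\quad
\Big\|u-\frac{y-x}{d}\Big\|+\Big\|w-\frac{x-y}{d}\Big\|\le\frac{2s}{d}.
\end{equation}

(i) For each integer $l\ge1$, put
\begin{align*}
E_l&=\{(x,u)\in\cN^{1/l}(A_0):\|x\|\le l\},\\
F_l&=\{(y+dw,-w):(y,w)\in\cN^{1/l}(B),\ \|y\|\le l,\ 0\le d\le l\}.
\end{align*}
By Lemma~\ref{lem:rect}, $E_l\times F_l$ is a finite union of Lipschitz images of compact subsets of $\R^{n-1}\times\R^n$. Take $g$ satisfying Lemma~\ref{lem:position}(ii) for every $l$.

Fix $\beta$ and $z^*$, and set $d^*=\|x^*-y^*\|$ and $u^*=(y^*-x^*)/d^*$. The first inequality is trivial where $s$ is bounded away from zero, so we may assume that both $\|z-z^*\|$ and $s$ are small. With $u,w$ as in \eqref{eq:normals}, let
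\[
a=g^{-1}(x,u),\qquad b=(y+dw,-w),\qquad a^*=g^{-1}(x^*,u^*).
\]
For some $l$ independent of $z$, both $(a,b)$ and $(a^*,ga^*)$ belong to $E_l\times F_l$. By \eqref{eq:normals}, the first pair tends to the second as $z\to z^*$ and $s\to0$, and
\[
\|ga-b\|\le\|x-y-dw\|+\|u+w\|\le2s+2s/d.
\]
Therefore $\|x-x^*\|+\|u-u^*\|=O(s)$. Since $d^*>0$, \eqref{eq:values} gives $|d-d^*|=O(s+\|z-z^*\|^2)$. Moreover, $y=x+du+O(s)$ and $y^*=x^*+d^*u^*$. It follows that
\[
\|z-z^*\|=O(s+\|z-z^*\|^2).
\]
Absorbing the quadratic term proves the first inequality. The second follows from \eqref{eq:values}.

(ii) Apply Lemma~\ref{lem:position}(i) to $E=\cN(A_0)$ and $F=\{(y,-w):(y,w)\in\cN(B)\}$. For almost every $g$, there is no $(p,u)\in\cN(A)$ with $(p,-u)\in\cN(B)$. If the inequality fails, there are $z_j\to(p,p)$ with $x_j\ne y_j$ and $s_\beta(z_j)/\|x_j-y_j\|\to0$. Along a subsequence, the vectors in \eqref{eq:normals} satisfy
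\begin{equation}\label{eq:opposite}
\frac{y_j-x_j}{\|y_j-x_j\|}\to u,\qquad u_j\to u,\qquad w_j\to-u .
\end{equation}
Since the normal bundles are closed, this is a contradiction.

(iii) We have $\cN_\infty(A)=R\,\cN_\infty(A_0)$ for every $t$. By Lemma~\ref{lem:position}(i) for the second action, for almost every $R$ there is no $(p,u)\in\cN_\infty(A)$ with $(p,-u)\in\cN_\infty(B)$. If the inequality fails, we obtain as above a sequence with $\|z_j\|\to\infty$ that satisfies \eqref{eq:opposite}. We may assume $z_j/\|z_j\|\to(p,q)\ne0$. Then $q-p$ is a multiple of $u$.

Either $p=0$ or $(p/\|p\|,u)\in\cN_\infty(A)\subseteq\cW$. In both cases $\ip{p}{u}=0$, and in the same way $\ip{q}{u}=0$. Hence $p=q\ne0$. Thus $(p/\|p\|,u)\in\cN_\infty(A)$ and $(p/\|p\|,-u)\in\cN_\infty(B)$, a contradiction.
\end{proof}

\subsection{Convergence results}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
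Let $A_0,B\subseteq\R^n$ be nonempty and closed. There is a null subset of $\cG$, depending only on $A_0$ and $B$, such that for every $g$ outside it, every run of Algorithm~\ref{algo} on $A=gA_0$ and $B$ has the following properties.
\begin{itemize}
\item[(i)] Either $\|z^k\|\to\infty$, or $\|x^k-y^k\|\to0$, or the run converges linearly to a point of $Z_\alpha$.
\item[(ii)] If \eqref{eq:R} holds, then either $\|z^k\|\to\infty$ or the run converges linearly to a point of $Z_\alpha$.
\item[(iii)] If \eqref{eq:R} and \eqref{eq:Rinf} hold, then the run converges linearly to a point $z^*\in Z_\alpha$. Moreover, there is $K>1$, depending only on $A,B,\zeta,\tau,\Lambda$, such that
\begin{gather}
L(z^{k+1})-L(z^*)\le(1-1/K)\big(L(z^k)-L(z^*)\big)\quad\text{for all large }k,\label{eq:rate}\\
\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le K\|x^0-y^0\|,\label{eq:length}\\
\#\{k:\Delta_k>\varepsilon L(z^0)\}\le K\big(1+\log(1/\varepsilon)\big)\quad\text{for all }\varepsilon\in(0,1).\label{eq:count}
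\end{gather}
\end{itemize}
In particular, (iii) applies if $A_0$ and $B$ are finite unions of closed sets, each of which is semialgebraic, or convex, or compact and prox-regular.
\end{theorem}

\begin{proof}
Take $g$ as in Lemma~\ref{lem:EB} and set $\beta=\alpha/2$.

(i)--(ii) If $\|z^k\|\not\to\infty$, the run has a cluster point $z^*$, and $z^*\in Z_\alpha\subseteq Z_\beta$ by Lemma~\ref{lem:basic}. By monotonicity, $\|x^k-y^k\|\to\|x^*-y^*\|$. If this limit is positive, Lemma~\ref{lem:EB}(i) gives the hypothesis of Theorem~\ref{thm:KL} with $\theta=\frac12$. If it is zero and \eqref{eq:R} holds, Lemma~\ref{lem:EB}(ii) does the same.

(iii) The set $\{z\in Z_\beta:x\ne y\}$ is bounded by Lemma~\ref{lem:EB}(iii). Since $Z_\beta$ is closed, items (i) and (ii) of that lemma show that this set has no accumulation point. It is therefore finite, and so is $\cV=L(Z_\beta)\cup\{0\}$. Put $\omega(t)=\dist(t,\cV)$. We claim that, for some $\kappa$,
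\begin{equation}\label{eq:global}
\omega(L(z))\le\kappa s_\beta(z)^2\qquad\text{for all }z\in A\times B.
\end{equation}
Otherwise there are $z_j$ with $js_\beta(z_j)^2<\omega(L(z_j))\le L(z_j)$. By Lemma~\ref{lem:EB}(iii) they are bounded. Hence $s_\beta(z_j)\to0$, and a subsequence converges to some $\bar z\in Z_\beta$. As $\omega(L(z_j))\le|L(z_j)-L(\bar z)|$, this contradicts Lemma~\ref{lem:EB}(i) or (ii).

The function $\omega$ is $1$-Lipschitz. Applying \eqref{eq:global} at $\hat z^k$ and using \eqref{eq:H1}--\eqref{eq:H2}, we get
\begin{equation}\label{eq:key}
\omega(t)\le K_0\Delta_k\quad\text{for all }t\in J_k:=[L(z^{k+1}),L(z^k)],\qquad K_0=\kappa C^2+C+1.
\end{equation}
Since $J_k$ has length $\Delta_k$, it follows that $\sqrt{\Delta_k}\le\sqrt{K_0}\int_{J_k}\omega(t)^{-1/2}dt$. Writing $L_0=L(z^0)$ and summing over $k$,
\[
\sum_k\sqrt{\Delta_k}\le\sqrt{K_0}\sum_{v\in\cV}\int_0^{L_0}\frac{dt}{\sqrt{|t-v|}}\le2\sqrt{K_0}\,|\cV|\sqrt{2L_0}.
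\]
With \eqref{eq:H1}, this proves \eqref{eq:length}. So the run converges to some $z^*\in Z_\alpha$, and $L(z^*)\in\cV$. For large $k$ we have $\omega(L(z^k))=L(z^k)-L(z^*)$, and \eqref{eq:key} gives \eqref{eq:rate}. By \eqref{eq:H1} the steps then decay geometrically, so the run converges linearly.

If $L_0=0$, then \eqref{eq:count} is trivial. Otherwise, for each $k$ with $\Delta_k>\varepsilon L_0$, \eqref{eq:key} gives $\max\{\omega(t),\varepsilon L_0\}\le K_0\Delta_k$ on $J_k$. Hence
\[
\#\{k:\Delta_k>\varepsilon L_0\}\le K_0\sum_{v\in\cV}\int_0^{L_0}\frac{dt}{\max\{|t-v|,\varepsilon L_0\}}\le2K_0|\cV|\big(1+\log(1/\varepsilon)\big).
\]
The last assertion of the theorem follows from Lemma~\ref{lem:classes}.
\end{proof}

\begin{remark}
Item (i) applies to any two compact sets, however irregular. In almost every position in which they are disjoint, all runs converge linearly. In item (iii), Lemma~\ref{lem:basic} shows that every iterate not counted in \eqref{eq:count} lies within $C\sqrt{\varepsilon L(z^0)}$ of a point at which $\|\partial L\|_-\le C\sqrt{\varepsilon L(z^0)}$.
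\end{remark}

To exclude divergence, only the orthogonal part of $g$ has to be generic.

\begin{corollary}\label{cor:rotation}
Assume \eqref{eq:Rinf}. For almost every $R\in O(n)$ and every $t\in\R^n$, no run on $RA_0+t$ and $B$ tends to infinity. If $A_0$ and $B$ are semialgebraic, then all these runs converge.
\end{corollary}

\begin{proof}
If $\|z^k\|\to\infty$, then $\|\hat z^k\|\to\infty$. Lemmas~\ref{lem:EB}(iii) and \ref{lem:basic} give $L(z^k)\le(\kappa C^2+C)\Delta_k$ for large $k$. So $L(z^k)$ decays geometrically and the run has finite length, a contradiction. The second statement follows from (F2) and Theorem~\ref{thm:KL}.
\end{proof}

\section{Application to affine rank minimization}\label{sec:rank}

Identify $\R^{n_1\times n_2}$ with $\R^n$, where $n=n_1n_2$. Let $1\le r<\min\{n_1,n_2\}$, and let $\cA:\R^n\to\R^q$ be linear. We apply Algorithm~\ref{algo} to the closed semialgebraic sets
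\[
A=\cC=\{X:\cA(X)=b\},\qquad B=\cC_r=\{Y:\operatorname{rank}Y\le r\},
\]
and write $z=(X,Y)$. For this problem, \cite[Corollaries 4.6 and 4.7]{BRS} allow divergence and guarantee only a sublinear rate with an unspecified exponent.

\subsection{Generic measurements}

\begin{corollary}\label{cor:sensing}
Let $1\le q\le n$. For almost every $\cA$ and every $b$, every run converges. For almost every pair $(\cA,b)$, every run converges linearly and satisfies \eqref{eq:rate}--\eqref{eq:count}.
\end{corollary}

\begin{proof}
Almost every $\cA$ is onto. The group $\cG\times GL(q)$ acts transitively on the pairs $(\cA,b)$ with $\cA$ onto, by
\[
(g,T)\cdot(\cA,b)=\big(T\cA R^T,\ T(b+\cA R^Tt)\big).
\]
This action replaces $\cC$ with $g\cC$. The orbit map of a fixed pair is a surjective submersion, and by Theorem~\ref{thm:main} the preimage of the set of exceptional pairs is null. A submersion is locally a coordinate projection, so the exceptional set itself is null. The first statement follows in the same way from Corollary~\ref{cor:rotation} and the action of $O(n)\times GL(q)$ on $\cA$.
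\end{proof}

\subsection{Matrix completion}

In matrix completion, $\cA$ selects the entries in a set $\Omega$, so it cannot be rotated. The next theorem keeps $\cA$ fixed and varies only the matrix to be recovered. It applies, with probability one, to the products of Gaussian factors used as test problems in \cite{BRS}.

\begin{theorem}\label{thm:MC}
Let $\cA$ be any linear map. For all $(U,V)\in\R^{n_1\times r}\times\R^{n_2\times r}$ outside the zero set of a nonzero polynomial, the data $b=\cA(UV^T)$ have the following property. There is $\eta>0$, depending only on $\cA,b,r$, such that every run with $L(z^k)<\eta$ for some $k$ converges linearly to a point $(X^*,X^*)$ with $X^*\in\cC\cap\cC_r$.
\end{theorem}

The sublevel set $\{L<\eta\}$ may be unbounded, and no bound on the iterates is assumed.

\begin{proof}
Replacing $\cA$ with the orthogonal projector $\Pi$ onto $(\ker\cA)^\perp$ does not change the set $\cC$ determined by $UV^T$. Let $S=\Pi(\cC_r)$. For $b\in S$, let $L_b$ be the function \eqref{eq:L} with $A=\{X:\Pi X=b\}$ and $B=\cC_r$. Let $\Sigma$ be the set of $b\in S$ such that, for every $t\in(0,1)$, some $z$ in the domain of $L_b$ satisfies
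\begin{equation}\label{eq:bad}
0<\|X-Y\|<t,\qquad (1+\|z\|)\,\|\partial L_b(z)\|_-<t\|X-Y\|.
\end{equation}
The set $\Sigma$ is semialgebraic.

\emph{Step 1: $\dim\Sigma<\dim S$.} Suppose not. Choose a semialgebraic solution $z(b,t)$ of \eqref{eq:bad} on $\Sigma\times(0,1)$, and set
\[
u(b,t)=\frac{X-Y}{\|X-Y\|},\qquad u_0(b)=\lim_{t\to0}u(b,t).
\]
The limit exists and is semialgebraic in $b$. By stratification, $\Sigma$ contains a nonempty semialgebraic $C^1$ manifold $\mathcal O$ that is open in $S$ and on which $u_0$ is continuous.

The normal space of the affine set is the range of $\Pi$. So \eqref{eq:subdiff} and \eqref{eq:bad} give $\|(I-\Pi)u\|<t$, and therefore
\[
u_0(b)=\lim_{t\to0}\frac{b-\Pi Y}{\|X-Y\|}.
\]
Here $\Pi Y\in S$ tends to $b$, so the unit vector $u_0(b)$ is tangent to $\mathcal O$ at each $b\in\mathcal O$. Consequently, there is a semialgebraic $C^1$ curve $b(\sigma)$ in $\mathcal O$ along which $\ip{u_0(b(\sigma))}{b'(\sigma)}>0$.

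By cell decomposition, $z(b(\sigma),t)$ is $C^1$ on $J\times(0,t_0)$ for some compact interval $J$ of positive length and some $t_0>0$. Primes will denote derivatives in $\sigma$. The function $t\mapsto\max_{\sigma\in J}\|z\|$ is semialgebraic, so it is $O(t^{-a})$ for some $a>0$. Each coordinate $z_i$ has a number of monotonicity intervals in $J$ that is bounded independently of $t$. Hence, as $t\to0$,
\begin{equation}\label{eq:log}
\int_J\frac{\|z'\|}{1+\|z\|}\,d\sigma\le\sum_i\int_J\frac{|z_i'|}{1+|z_i|}\,d\sigma=O(\log(1/t)).
\end{equation}

Fix $t$. We have $\Pi X'=b'$. By (F1) and \eqref{eq:subdiff}, for all but finitely many $\sigma$, every $(v_1,v_2)\in\partial L_{b(\sigma)}(z)$ satisfies
\[
\ip{X-Y}{X'-Y'}=\ip{X-Y}{b'}+\ip{(I-\Pi)v_1}{X'}+\ip{v_2}{Y'}.
\]
Dividing by $\|X-Y\|$ and using \eqref{eq:bad}, we get
\[
\Big|\frac{d}{d\sigma}\|X-Y\|-\ip{u}{b'}\Big|\le\frac{t\|z'\|}{1+\|z\|}.
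\]
Integrating over $J$ and using \eqref{eq:log} gives $|\int_J\ip{u}{b'}\,d\sigma|\le t+O(t\log(1/t))$. By dominated convergence, $\int_J\ip{u_0}{b'}\,d\sigma=0$. This contradicts the choice of the curve.

\emph{Step 2: convergence.} By Step 1, some polynomial $P$ vanishes on $\Sigma$ but not on all of $S$. Then $P(\Pi(UV^T))$ is a nonzero polynomial in $(U,V)$. Outside its zero set we have $b\notin\Sigma$, so there is $t>0$ such that
\[
(1+\|z\|)\,\|\partial L(z)\|_-\ge t\sqrt{2L(z)}\qquad\text{whenever }L(z)<\eta:=t^2/2.
\]
Consider a run that enters $\{L<\eta\}$, and write $L_k=L(z^k)$. We may assume $L_k>0$ for all $k$. By \eqref{eq:H2}, the last inequality applies at $\hat z^k$ for all large $k$. Lemma~\ref{lem:basic} then gives a constant $K$ with
\begin{equation}\label{eq:weighted}
L_k\le K^2(1+\|z^k\|)^2\Delta_k
\end{equation}
for these $k$. Hence
\[
\sqrt{\Delta_k}\le K(1+\|z^k\|)\frac{\Delta_k}{\sqrt{L_k}}\le2K(1+\|z^k\|)\big(\sqrt{L_k}-\sqrt{L_{k+1}}\big),
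\]
and \eqref{eq:H1} yields
\[
1+\|z^{k+1}\|\le(1+\|z^k\|)\exp\Big(2CK\big(\sqrt{L_k}-\sqrt{L_{k+1}}\big)\Big).
\]
The exponents telescope, so the run is bounded. Now \eqref{eq:weighted} shows that $L_k\to0$ geometrically, and \eqref{eq:H1} gives linear convergence to a zero of $L$.
\end{proof}

\begin{remark}
The Lanczos solver of \cite{BRS} has two stopping tests. The second one enforces \eqref{eq:old2} and requires the $r$-th and $(r+1)$-th computed singular values to be distinct. All our results hold with the first test alone. Also, if $\operatorname{rank}Y<r$, then $\cC_r$ contains every line through $Y$ with a rank-one direction, so $N^\alpha_{\cC_r}(Y)=\{0\}$. Hence a limit $(X^*,Y^*)$ of a run with $\operatorname{rank}Y^*<r$ always satisfies $X^*=Y^*$.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

The examples show the limits of the previous results. All of them use $\lambda_k=\mu_k=\Lambda=8$, $\zeta=\frac12$ and $\tau=10^{-4}$. Consider a step from $u$ to $v$ in $S$ with target $w$, and let $\delta=\frac12\|u-w\|^2-\frac12\|v-w\|^2$. The step is admissible if
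\begin{equation}\label{eq:adm}
\delta\ge\tfrac18\|v-u\|^2\qquad\text{and}\qquad\delta\ge\Gamma_S(u,w).
\end{equation}
In particular, the exact projection of $w$ onto a convex set is admissible.

\subsection{The role of general position}

\begin{example}[Translations do not suffice]
Let $A$ be any translate of $\R\times\{0\}$ by a vector of norm less than $1$. For $B=\{(a,b):a>0,\ b\ge1+1/a\}$, the convex function $L$ has no minimizer and hence no stationary point. By Lemma~\ref{lem:basic}, every run tends to infinity.

For $B=\{(a,b):b\ge1+a^4\}$, let $c>0$ be the distance between the sets. With exact projections, the first coordinate $a_k$ of $y^k$ satisfies $a_k=a_{k+1}+4a_{k+1}^3(c+a_{k+1}^4)$. If $a_0>0$, then $a_k\sim(8ck)^{-1/2}$.
\end{example}

\begin{example}[Exceptional data in matrix completion]
Let $n_1=n_2=2$ and $r=1$, and observe the diagonal of $\operatorname{diag}(1,0)$. Let $X=\left(\begin{smallmatrix}1&t\\t&0\end{smallmatrix}\right)$ with $0<t\le1$, and let $Y$ be its projection onto $\cC_1$. The ratio of the singular values of $X$ is less than $\frac12$, so $X-Y\in N^2_{\cC_1}(Y)$. This gives $\delta\ge\frac14\|v-u\|^2$ in \eqref{eq:adm}, and exact projections are admissible. They map $t$ to
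\[
\tfrac t2\big(1+(1+4t^2)^{-1/2}\big)=t-t^3+O(t^5),
\]
so $t_k\sim(2k)^{-1/2}$. Thus Theorem~\ref{thm:MC} needs an exceptional set. It also needs the threshold $\eta$: if the observed entries satisfy $|m_1|\ge|m_2|>0$, then $(\operatorname{diag}(m_1,m_2),\operatorname{diag}(m_1,0))$ is an infeasible fixed point.
\end{example}

\subsection{The role of the dimension condition}

The last two examples share a construction. Let $A$ be a hyperplane and $h_j=2^{-j}$. Suppose that, for all large $j$, the set $B$ contains a compact convex set $I_j$ at distance at least $h_j/2$ from $B\setminus I_j$. Suppose also that for each $y\in I_j$ there are $p\in A$ and $y'\in I_{j+1}$ with
\begin{equation}\label{eq:template}
\dist(y,A)\ge980h_j,\qquad\|y-p\|\le1020h_j,\qquad\|y'-p\|\le510h_j.
\end{equation}
Given $y^k=y\in I_j$, take $x^{k+1}=x=\proj_A(y)$. Any maximizer in the definition of $\Gamma_B(y,x)$ lies within $2\alpha\|x-y\|<h_j/2$ of $y$, and so belongs to $I_j$. By \eqref{eq:adm}, the \emph{slide} $y^{k+1}=\proj_{I_j}(x)$ is admissible.

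If the slide leaves $y$ fixed, then $\Gamma_B(y,x)=0$, and the \emph{jump} $y^{k+1}=y'$ is admissible too. Indeed, $\|x-p\|^2\le(1020^2-980^2)h_j^2$, so $\|x-y'\|\le800h_j$ and
\[
Q_8(y';y,x)\le\big(\tfrac12 800^2+\tfrac1{16}1530^2-\tfrac12 980^2\big)h_j^2<0 .
\]

\begin{example}[Condition \eqref{eq:R} is sharp]
In $\R^2$, let
\[
B=(\R\times\{0\})\cup\{(lh_j,h_j):l\in\mathbb Z,\ j\in\N\}.
\]
Let $A$ be any line making an angle less than $10^{-2}$ with the vertical, and let $p=(p_1,0)$ be its point on the horizontal axis. Take $I_j=\{(l_jh_j,h_j)\}$ with $1000h_j\le l_jh_j-p_1<1001h_j$. Then \eqref{eq:template} holds. A run may wait at each $I_j$ for any number of iterations before jumping, so it may converge to $(p,p)$ arbitrarily slowly.

This happens for an open set of positions of the line. Here $\cN(A)$ consists of two lines and $\cN(B)\subseteq B\times\Sp^1$, so their product has $\sigma$-finite $\cH^3$ measure. Therefore, in Theorem~\ref{thm:main}(ii), ``measure zero'' in \eqref{eq:R} cannot be weakened to ``$\sigma$-finite measure''.
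\end{example}

\begin{example}[Bounded runs need not converge]
Identify $\R^4$ with $\R\times\mathbb C\times\R$, and consider the segments
\[
\gamma_{w,h}(\sigma)=(\sigma,(1-i\sigma)w,h),\qquad|\sigma|\le\tfrac1{10}.
\]
Let $B$ be the closure of the union of those with $h=h_j$, $j\in\N$, $w\in h_j(\mathbb Z+i\mathbb Z)$ and $|w|\le1$. This set is compact. Each of these segments is at distance at least $h_j/2$ from the rest of $B$, because the heights are separated and
\[
|\sigma-\sigma'|+|(1-i\sigma)w-(1-i\sigma')w'|\ge|w-w'|\qquad\text{for }|w'|\le1.
\]
Let $A$ be the zero set of
\[
\ell(\sigma,\xi,h)=\operatorname{Re}(\nu\xi)+c_0+c_1\sigma+c_2h,\qquad|\nu|=1,\quad|c_0|,|c_1|,|c_2|<10^{-3}.
\]
These hyperplanes form an open family. With $w^*=-(c_0+ic_1)/\nu$, the segment $\gamma_{w^*,0}$ lies in $A$. For large $j$, choose a lattice point $w_j$ such that $\xi_j=\nu(w_j-w^*)$ is within $h_j$ of $(1000+100(-1)^ji)h_j$. Let $I_j$ be the segment $\gamma_{w_j,h_j}$. Along it,
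\[
\ell=\operatorname{Re}\xi_j+\sigma\operatorname{Im}\xi_j+c_2h_j\ge988h_j .
\]
Since $|\xi_j|\le1006h_j$, condition \eqref{eq:template} holds for $y=\gamma_{w_j,h_j}(\sigma)$, with $p=\gamma_{w^*,0}(\sigma)$ and $y'=\gamma_{w_{j+1},h_{j+1}}(\sigma)$.

Each slide moves $y$ along $I_j$ in the direction of decreasing $\ell$, by a distance bounded below for fixed $j$, until the endpoint $\sigma=-(-1)^j/10$ is reached. At that endpoint we jump to $I_{j+1}$. The resulting run is bounded and its gap tends to zero, but the first coordinate of $y^k$ takes each of the values $\pm\frac1{10}$ infinitely often. So the second alternative in Theorem~\ref{thm:main}(i) cannot be replaced by convergence.
\end{example}

\section{Conclusions and perspectives}

A relative decrease of the subproblem value is enough for the convergence theory of iRAPM. For semialgebraic sets, and for the other classes in Theorem~\ref{thm:main}, divergence and sublinear convergence occur only for a null set of relative positions. Our proofs use compactness and do not give explicit values for the constant $K$ or the threshold $\eta$. It would be useful to estimate them for random measurements. We also do not know how far condition \eqref{eq:Rinf} can be relaxed.

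\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Write $\Gamma=\Gamma_A(x^k,y^k)$ and $\Gamma'=\Gamma_B(y^k,x^{k+1})$. Adding the inequalities of Steps 1 and 2, we obtain
\begin{equation}\label{eq:descent}
\Delta_k\ge\tfrac1{2\Lambda}\|z^{k+1}-z^k\|^2+\zeta(\Gamma+\Gamma').
\end{equation}
Since $L\ge0$, the numbers $\Delta_k$ are nonnegative and summable.

Let $\beta=\alpha/2$, $v=y^k-x^k$, $v'=x^{k+1}-y^k$ and $\xi=x^{k+1}-x^k$. Choose
\[
\hat x^k\in\proj_A(x^k+\beta v),\qquad\hat y^k\in\proj_B(y^k+\beta v'),
\]
and put $h=\hat x^k-x^k$ and $h'=\hat y^k-y^k$. Since $x^k\in A$, we have $\|h-\beta v\|\le\|\beta v\|$, that is, $\ip{v}{h}\ge\|h\|^2/\alpha$. Testing \eqref{eq:gain} with $\hat x^k$ gives
\[
\Gamma\ge\ip{v}{h}-\tfrac1{2\alpha}\|h\|^2\ge\tfrac12\ip{v}{h}\ge\tfrac1{2\alpha}\|h\|^2 .
\]
The same inequalities hold for $\Gamma',v',h'$. By \eqref{eq:descent}, the nonnegative quantities $\|z^{k+1}-z^k\|^2$, $\|h\|^2$, $\|h'\|^2$, $\ip{v}{h}$ and $\ip{v'}{h'}$ are all bounded by a multiple of $\Delta_k$ that depends only on $\zeta,\tau,\Lambda$.

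By construction, $v-h/\beta\in N_A^\beta(\hat x^k)$ and $v'-h'/\beta\in N_B^\beta(\hat y^k)$. Also, $\hat y^k-\hat x^k=v+h'-h$ and $v=\xi-v'$. Hence
\begin{align*}
s_\beta(\hat z^k)&\le(2+1/\beta)(\|h\|+\|h'\|)+\|\xi\|,\\
L(\hat z^k)-L(z^k)&=-\ip{v}{h}-\ip{v'}{h'}+\ip{\xi}{h'}+\tfrac12\|h-h'\|^2 .
\end{align*}
This proves \eqref{eq:H1} and \eqref{eq:H2}.

Finally, let $z^*$ be a cluster point. For every $x'\in A$, \eqref{eq:gain} and \eqref{eq:descent} give
\[
\ip{y^k-x^k}{x'-x^k}-\tfrac1{2\alpha}\|x'-x^k\|^2\le\Delta_k/\zeta .
\]
Passing to the limit, we get $y^*-x^*\in N_A^\alpha(x^*)$. Since $x^{k+1}-x^k\to0$, the same argument gives $x^*-y^*\in N_B^\alpha(y^*)$. \qed

\subsection{Proof of Lemma~\ref{lem:rect}}\label{app:rect}

Let $(x,u),(x',u')\in\cN^\delta(S)$, and put $w=x+\frac\delta2u$ and $w'=x'+\frac\delta2u'$. Adding the two normal inequalities gives $\ip{u-u'}{x-x'}\ge-\|x-x'\|^2/\delta$. Hence $\ip{w-w'}{x-x'}\ge\frac12\|x-x'\|^2$, and
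\begin{equation}\label{eq:bilip}
\|x-x'\|\le2\|w-w'\|,\qquad\|u-u'\|\le\tfrac6\delta\|w-w'\|.
\end{equation}
Moreover,
\[
\ip{u}{w'-w}\le\ip{u}{x'-x}\le\tfrac2\delta\|w-w'\|^2 .
\]
Split the given compact set into finitely many compact pieces such that, on each piece, $\|w-w'\|\le\delta/8$ and $\|u-u_0\|\le\frac14$ for a fixed unit vector $u_0$. On such a piece, the last inequality and its symmetric counterpart give $|\ip{u_0}{w-w'}|\le\frac12\|w-w'\|$. So the orthogonal projection of $w-w'$ onto $u_0^\perp$ has norm at least $\frac12\|w-w'\|$. By \eqref{eq:bilip}, $(x,u)$ is a Lipschitz function of the projection of $w$ onto $u_0^\perp\cong\R^{n-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:classes}}\label{app:classes}

Call a set \emph{$m$-thin} if it is a countable union of sets, each of which can be covered by $O(\varepsilon^{-m})$ balls of radius $\varepsilon$ as $\varepsilon\to0$. Lipschitz images of subsets of $\R^m$ are $m$-thin, and so are $C^1$ manifolds and semialgebraic sets of dimension at most $m$. The product of two $m$-thin sets is $2m$-thin, hence $\cH^{2m+1}$-null. So it suffices to show that $\cN(S)$ is $(n-1)$-thin for $S$ in the first class, and that $\cN_\infty(S)$ is an $(n-2)$-thin subset of $\cW$ for $S$ in the second.

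A Fr\'echet normal to a union at $x$ is a Fr\'echet normal to every member containing $x$. Passing to limits, we get $\cN(\bigcup S_i)\subseteq\bigcup\cN(S_i)$ for locally finite unions, and $\cN_\infty(\bigcup S_i)\subseteq\bigcup\cN_\infty(S_i)$ for finite unions. We may therefore treat one member $S$ at a time.

If $S$ is prox-regular, then $\cN(S)$ is locally contained in some $\cN^\delta(S)$, and Lemma~\ref{lem:rect} applies. If $S$ is semialgebraic, then by (F1) the set $\cN(S)$ lies in the union of the unit normal bundles of finitely many $C^2$ manifolds. So it has dimension at most $n-1$. This proves the first assertion.

For the second, a compact set has $\cN_\infty(S)=\emptyset$. Let $S$ be semialgebraic. Then $\cN_\infty(S)$ lies in the frontier of the image of $\cN(S)$ under $(x,u)\mapsto(x/(1+\|x\|),u)$, so its dimension is at most $n-2$. Given $(p,u)\in\cN_\infty(S)$, curve selection provides a semialgebraic curve $(x(t),u(t))$ in $\cN(S)$ with $u(t)\to u$ and $x(t)=ct^{-a}(p+o(1))$ as $t\to0$, where $a,c>0$. Differentiating the Puiseux expansion gives $x'(t)/\|x'(t)\|\to-p$. By (F1), $\ip{p}{u}=0$.

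Let $S$ be convex, with recession cone $T$, and let $(p,u)=\lim(x_j/\|x_j\|,u_j)\in\cN_\infty(S)$. Then $p\in T$, and $u$ lies in the polar cone of $T$. For a fixed $\bar x\in S$ we have $\ip{u_j}{x_j-\bar x}\ge0$, so $\ip{u}{p}\ge0$. Hence $\ip{u}{p}=0$, and $u\in N_T(\sigma p)$ for all $\sigma>0$. The map $(\sigma,p,u)\mapsto(\sigma p,u)$ is therefore a bi-Lipschitz embedding of $[1,2]\times\cN_\infty(S)$ into a compact subset of $\cN^1(T)$. By Lemma~\ref{lem:rect}, every $\varepsilon$-separated subset of this product has $O(\varepsilon^{1-n})$ points. So every $\varepsilon$-separated subset of $\cN_\infty(S)$ has $O(\varepsilon^{2-n})$ points, and $\cN_\infty(S)$ is $(n-2)$-thin. \qed

\end{document}
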